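# Crystals that spectrally constrained regular graph ensembles cannot reproduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct periodic graphs for which spectrally constrained maximum entropy ensembles fail as null models. For $q=6,10,14,\ldots$ we give two periodic one-dimensional $q$-regular graphs $P$ and $Q$, both disconnected, whose spectral densities obey $\varrho[P]=\delta\varrho_0+(1-\delta)\varrho[Q]$. Here $\varrho_0$ is the Kesten–McKay law and $\delta=2/(13q-16)$. No such pair can have $\delta>2/q$. For every degree $q\ge3$ and every dimension we then obtain a connected periodic graph whose $N$-node tori share their first $c\log N$ spectral moments with at least $N^{(1+\eta-o(1))N}$ labelled graphs, for some $c,\eta>0$. Imposing these moments therefore destroys the finite-dimensional geometry. In one dimension, the Ising model orders on the resulting ensemble but not on the original graph. Also in one dimension, no polynomial Lagrange parameter of bounded degree, however it scales with $N$, produces sufficiently long pieces of the original graph at positive density.

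## 1. Introduction

Most solvable models of sparse random graphs are locally trees, while lattices and observed networks are full of short loops. The moments of the adjacency spectrum count closed paths, so one way to bridge this gap is to maximise entropy subject to a prescribed spectrum. Coolen [1] proposed such ensembles as a setting for studying processes on loopy graphs.

Aguirre López and Coolen [2] analysed the regular case with imaginary replicas. They found that a Lagrange parameter of order one leaves the Kesten–McKay law [3, 4] unchanged at leading order, and that a strong bias towards triangles shatters the graph into cliques. Shattering also occurs for other degree distributions [5], and it has been proved for hard triangle constraints [6]. The authors of [2] close by asking whether other Lagrange parameters, perhaps scaled differently with the size $N$, can control dense loops without fracturing the graph.

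The natural test of how far this programme can go is to impose the spectrum of a crystal and ask whether anything like the crystal comes back. It is well known that spectra do not determine graphs. Local switchings can preserve all eigenvalues [7], and a sparse graph can have exponentially many cospectral mates [8]. Different stackings of a crystal can share a density of states [9], and lamplighter graphs share theirs with percolation clusters [10]. An ensemble, however, is decided by counting, and its entropy is of order $N\log N$. Local modifications of a given graph supply only $e^{O(N)}$ isomorphism classes, which is invisible on this scale. We know of no earlier example of a periodic graph with $N^{\eta N}$ non-isomorphic spectral competitors.

Here we construct such examples. The calculation in [2] expresses the Kesten–McKay law through a difference of two logarithms, and we show that this difference can be realised by two one-dimensional chains. For degrees $6,10,14,\ldots$, a suitable chain can thus be exchanged for a smaller one together with an arbitrary regular graph of large girth. The fraction of nodes released in this way is optimal for periodic chains, up to a factor 13. A decorated version gives connected crystals of every degree $q\geq3$ and every dimension. The limiting spectral densities agree exactly, and at finite $N$ the moments agree exactly up to order $c\log N$.

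Section 2 contains the definitions. In section 3 we derive the spectral identities and count the competitors. Section 4 tests the identities and applies them to null models, to the Ising model, and to polynomial Lagrange parameters. We discuss the results in section 5, and give two technical arguments in appendices.

## 2. Definitions

Graphs are simple unless called multigraphs, and we identify them with their adjacency matrices. The ensemble of [2] assigns to each $q$-regular graph $A$ on $\{1,\ldots,N\}$ the probability

$$p(A)=Z^{-1}e^{\operatorname{Tr}\hat\varrho(A)},\tag{1}$$

where the function $\hat\varrho$ is the Lagrange parameter. The Shannon entropy of a distribution $p$ is $S[p]$, and $\langle\cdot\rangle$ denotes the average over $p$.

We use periodic matrices of finite range, indexed by $\mathbb Z^d\times\{1,\ldots,b\}$. The $b$ nodes over a point of $\mathbb Z^d$ form a cell, and $\tau(M)$ is the average diagonal entry of $M$ in a cell. For symmetric $M$, the spectral density $\varrho[M]$ is the probability measure with moments $\tau(M^\ell)$. The Kesten–McKay law $\varrho_0$ is the spectral density of the $q$-regular tree. A $q$-regular graph of girth greater than $L$ has the moments of $\varrho_0$ up to order $L$.

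A *crystal* is a periodic $q$-regular graph $P$, and a *chain* is a crystal with $d=1$. We take the cells large enough that links change each cell coordinate by at most one. Reducing these coordinates modulo $n\ge3$ gives the torus $P_n$. It has $N=bn^d$ nodes, and $\operatorname{Tr}P_n^\ell=N\tau(P^\ell)$ for $\ell<n$.

An *$L$-mate* of $P_n$ is a $q$-regular graph $A$ on $\{1,\ldots,N\}$ with

$$\operatorname{Tr}A^\ell=\operatorname{Tr}P_n^\ell\qquad(1\le\ell\le L).\tag{2}$$

We say that $P$ has *excess* $\eta>0$ if there is a $c>0$ such that, as $n\to\infty$,

$$\#\{\lfloor c\log N\rfloor\text{-mates of }P_n\}\ \ge\ N^{(1+\eta)N}e^{-O(N)}.\tag{3}$$

For comparison, $P_n$ itself has at most $N^N$ labellings.

Finally, $\operatorname{cut}_k(A)$ is the least number of links whose deletion leaves only components of at most $k$ nodes. Cutting a torus into boxes shows that $\operatorname{cut}_k(P_n)=O(Nk^{-1/d})$.

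## 3. Evaluation of the spectra

### 3.1. Chebyshev moments

For $\ell\ge1$, let $\Phi_\ell$ be the rescaled Chebyshev polynomial defined by $\Phi_\ell(x+y)=x^\ell+y^\ell$ when $xy=q-1$. It is monic of degree $\ell$, has the parity of $\ell$, and satisfies

$$1+\sum_{\ell\ge1}\Phi_\ell(\mu)u^\ell=\frac{1-(q-1)u^2}{1-\mu u+(q-1)u^2}.$$

On the regular tree, the matrix with entries $u^{\operatorname{dist}(i,j)}$ equals $(1-u^2)[1-Au+(q-1)u^2]^{-1}$ for small $u$. Its diagonal entries are one. The $\varrho_0$-average of the series above is therefore $[1-(q-1)u^2]/(1-u^2)$, so

$$\int\Phi_\ell\,d\varrho_0=-\frac{q-2}{2}\,[1+(-1)^\ell].\tag{4}$$

Let $T$ be the shift on $\mathbb Z$, and write $C_j=T^j+T^{-j}$. Let $K$ be a finite real symmetric matrix with $K^2=(q-2)I$. Suppressing tensor products, define

$$W_1=\begin{pmatrix}-T&KT\\KT&T\end{pmatrix},\qquad W_2=\begin{pmatrix}-T^2&KT\\KT&1\end{pmatrix}.$$

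The entry $1$ in $W_2$ is a feedback loop, as in the all-pass filters of signal processing. Direct multiplication gives $W_jW_j^{\mathsf T}=W_j^{\mathsf T}W_j=(q-1)I$, and hence

$$\tau\big(\Phi_\ell(W_j+W_j^{\mathsf T})\big)=2\tau(W_j^\ell).$$

Neither matrix contains negative powers of $T$, so $\tau(W_j^\ell)$ is found by setting $T=0$. This gives $0$ for $W_1$ and $\frac12$ for $W_2$. The symmetric matrices

$$U=W_1+W_1^{\mathsf T}=\begin{pmatrix}-C_1&KC_1\\KC_1&C_1\end{pmatrix},\qquad V=W_2+W_2^{\mathsf T}=\begin{pmatrix}-C_2&KC_1\\KC_1&2\end{pmatrix}$$

thus satisfy $\int\Phi_\ell\,d\varrho[U]=0$ and $\int\Phi_\ell\,d\varrho[\pm V]=(\pm1)^\ell$ for all $\ell\geq1$. A compactly supported signed measure is determined by its total mass and its moments. Comparison with (4) yields our basic identity:

$$\varrho_0=(q-1)\varrho[U]-\frac{q-2}{2}\big(\varrho[V]+\varrho[-V]\big).\tag{5}$$

Here $\varrho[U]$ is the arcsine law that is called $h(\mu)$ in [2].

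### 3.2. From weighted chains to simple graphs

Let $q=4w+2$ with $w\ge1$, and put $r=q/2$. The recursion used by Huang [11],

$$H_1=(1),\qquad H_{j+1}=\begin{pmatrix}H_j&I\\I&-H_j\end{pmatrix},$$

gives a symmetric matrix with $H_w^2=wI$. Each row has $w$ nonzero entries, all equal to $\pm1$. We take $K=2H_w$.

Write $J_s$ for the $s\times s$ matrix of ones, and set $X=J_2-I$ and $V'=V\otimes X$. Then $\varrho[V']=\frac12(\varrho[V]+\varrho[-V])$. Both $U$ and $V'$ have zero diagonal, entries in $\{0,\pm1,\pm2\}$, and absolute row sums $q$.

We first remove the weights. Split such a matrix as $M=M_1+2M_2$, where $M_1$ retains the entries $\pm1$, and define

$$\widehat M=M_1\otimes I_2+M_2\otimes J_2\ \cong\ M\oplus M_1.$$

Here $\cong$ denotes equivalence under a change of basis within each cell. The matrix $\widehat M$ is a simple $q$-regular graph with signs on its links. Write $a_s=\varrho[sC_1]$, which is symmetric about zero, and let $\delta_0$ be the unit mass at zero. Since $\varrho[C_2]=a_1$, we have

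$$\varrho[\widehat U]=\tfrac12\varrho[U]+\tfrac12a_1,\qquad \varrho[\widehat{V'}]=\tfrac12\varrho[V']+\tfrac14a_1+\tfrac14\delta_0.$$

The unwanted terms can be cancelled with the simple $q$-regular chains $D_1=J_r\otimes C_1$ and $D_2=(J_{r+1}-I)\otimes C_1$. These obey

$$r\varrho[D_1]=a_r+(r-1)\delta_0,\qquad(r+1)\varrho[D_2]=a_r+ra_1.$$

Substitution shows that (5) is equivalent to

$$\varrho_0=2(q-1)\varrho[\widehat U]-2(q-2)\varrho[\widehat{V'}]+r\varrho[D_1]-(r+1)\varrho[D_2].\tag{6}$$

We next remove the signs by two-fold lifts [12]. Let a signed graph $M$ have positive and negative parts $M^\pm$, and put $|M|=M^++M^-$. Then

$$\operatorname{lift}M=\begin{pmatrix}M^+&M^-\\M^-&M^+\end{pmatrix}\ \cong\ |M|\oplus M.$$

Both $|M|$ and $\operatorname{lift}M$ are simple $q$-regular graphs, and $\varrho[M]=2\varrho[\operatorname{lift}M]-\varrho[|M|]$. Equation (6) becomes

$$\begin{aligned}&4(q-1)\varrho[\operatorname{lift}\widehat U]+2(q-2)\varrho[|\widehat{V'}|]+r\varrho[D_1]\\&\qquad=\varrho_0+2(q-1)\varrho[|\widehat U|]+4(q-2)\varrho[\operatorname{lift}\widehat{V'}]+(r+1)\varrho[D_2].\end{aligned}\tag{7}$$

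Each side has mass $(13q-16)/2$. Let $P$ consist of parallel copies of the three chains on the left, with numbers of nodes per cell proportional to their coefficients. Form $Q$ in the same way from the three chains on the right. This proves the first part of the following theorem. The second part is proved in Appendix B.

**Theorem 1.** *For $q=6,10,14,\ldots$ there are $q$-regular chains $P,Q$ with*

$$\varrho[P]=\delta\varrho_0+(1-\delta)\varrho[Q]\tag{8}$$

*and $\delta=2/(13q-16)$. For any $q\ge3$, if two $q$-regular chains satisfy (8) with $0\le\delta\le1$, then $\delta\le2/q$.*

We choose the numbers of copies so that $P$ and $Q$ have $b$ and $(1-\delta)b$ nodes per cell. Let $R$ be any $q$-regular graph on $m=\delta bn$ nodes with girth greater than $L$. For $n>L$, the disjoint union $Q_n\cup R$ is then an $L$-mate of $P_n$.

### 3.3. Connected crystals of arbitrary degree and dimension

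To obtain a connected crystal we realise $U$ and $\pm V$ in lifts of one common base. We use (5) at degree 18, with the scalar $K=4$. Let $T$ now shift $\mathbb Z^d$ along its first axis, which does not change the densities in (5).

For $d\geq2$, let $\Sigma$ be the permutation that moves $x\in\mathbb Z^d$ one step along the axis $j\in\{2,\ldots,d\}$ with $j\equiv x_1\pmod{d-1}$. For $d=1$ let $\Sigma=I$. Its period along the first axis is $s=\max(d-1,1)$. With $\Pi=3(\Sigma+\Sigma^{-1})$, define

$$Y=\begin{pmatrix}C_1+C_2+\Pi&4C_1\\4C_1&C_1+2+\Pi\end{pmatrix}.$$

This matrix has row sums 18, has connected support, and dominates $|U|$ and $|V|$ entrywise.

By a multigraph we mean a symmetric matrix of nonnegative integers with even diagonal. For $M\in\{U,V,-V\}$,

$$\Lambda(M)=\begin{pmatrix}Y+M&Y-M\\Y-M&Y+M\end{pmatrix}\ \cong\ 2Y\oplus2M$$

is a 36-regular multigraph. It is connected, because $Y$ is connected and $\Pi$ appears in all four blocks. Let $\varrho_0'$ be the Kesten–McKay law of degree 18, dilated by a factor two. Then (5) gives

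$$34\,\varrho[\Lambda(U)]=\varrho_0'+16\,\varrho[\Lambda(V)]+16\,\varrho[\Lambda(-V)]+\varrho[2Y].\tag{9}$$

Wrap $\Lambda(U)$ on a torus with all sides equal to $17sn$, and call its number of nodes $34m$. Wrap $\Lambda(V)$, $\Lambda(-V)$ and $2Y$ on tori with the same cross-section, but with first sides $8sn$, $8sn$ and $sn$. These have $16m$, $16m$ and $m$ nodes. Add the multigraph $2R$, where $R$ is any 18-regular graph on $m$ nodes with girth greater than $L$. For $n>2L$, equation (9) says that the union of these four pieces has the same traces up to order $L$ as the torus of $\Lambda(U)$.

Appendix A constructs, for each $q\ge3$, an operation $\Gamma$ that turns 36-regular multigraphs into simple $q$-regular graphs. It has two properties:

- Each node is replaced by a connected block of $\gamma=262654(q-2)$ nodes. Two distinct blocks are adjacent exactly when the original nodes were.
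- $\operatorname{Tr}\Gamma(M)^\ell$ is a linear combination of $\operatorname{Tr}M^0,\ldots,\operatorname{Tr}M^\ell$, with coefficients independent of $M$.

It follows that $P=\Gamma(\Lambda(U))$ is a connected crystal, and that applying $\Gamma$ to the union above gives an $L$-mate of $P_n$. Here $N=34\gamma m$.

### 3.4. Counting the mates

In both constructions we may choose $R$ freely among the $q_0$-regular graphs on $m$ nodes with girth greater than $L$, where $q_0$ is $q$ or 18. There are $m^{q_0m/2}e^{O(m)}$ labelled $q_0$-regular graphs [13]. McKay, Wormald and Wysocka [14] proved that, if $(q_0-1)^{2L-1}=o(m)$, the fraction with girth greater than $L$ is

$$\exp\Big[-\sum_{\ell=3}^L\frac{(q_0-1)^\ell}{2\ell}+o(1)\Big].$$

Take $L=\lfloor\frac13\log_{q_0-1}m\rfloor$. Dividing by $m!$ leaves at least $m^{(q_0/2-1)m}e^{-O(m)}$ isomorphism classes for $R$.

The graph $R$ is a minor of the mate built from it, and a $q$-regular graph on $N$ nodes has $e^{O(N)}$ minors. The same lower bound therefore holds for isomorphism classes of mates.

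It remains to count labellings. Every component of $R$ has more than $L$ nodes, so each of these mates has $\kappa=O(N/\log N)$ components. An automorphism is determined by the image of one root per component, together with a bijection of the $q$ neighbours at each node. There are thus at most $N^\kappa(q!)^N=e^{O(N)}$ automorphisms, and each class has at least $N^Ne^{-O(N)}$ labellings. This proves (3) with $\eta=(q_0/2-1)m/N$.

**Theorem 2.** *For $q=6,10,14,\ldots$ the chain $P$ of section 3.2 has excess $\eta=(q-2)/(13q-16)$. For every $q\ge3$ and $d\ge1$ there is a connected $d$-dimensional $q$-regular crystal with excess $\eta=4/(17\gamma)>0$.*

## 4. Applications of the construction

### 4.1. Degree six as a test

For $q=6$ we have $K=2$. The fourth moments of $U$ and $V$ are 150 and 171. Equation (5) then gives $5\cdot150-4\cdot171=66$, which is the tree value $q(2q-1)$. The fourth moments of the simple graphs in (7) give

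$$20\cdot102+8\cdot119+3\cdot162=66+10\cdot126+16\cdot103+4\cdot126,$$

and both sides equal 3478. In this case one node in 31 is released into the graph $R$, and $\eta=2/31$.

### 4.2. Null models of a crystal

Let $P$ have excess $\eta$, with constant $c$ in (3), and let $L\le c\log N$. We consider three ways of imposing its spectrum at the sizes $N=bn^d$:

1. *Hard constraints.* The distribution $p$ is uniform on the $L$-mates of $P_n$.
2. *Soft constraints.* The distribution $p$ has maximum entropy subject to (2) holding on average. Whenever finite multipliers exist, this is (1) with a polynomial $\hat\varrho$.
3. *Logarithmic scaling.* The distribution $p$ is (1) with $\hat\varrho=f\log N$ for a fixed continuous $f$, and we assume that its mean spectral density tends weakly to $\varrho[P]$.

In all three cases

$$S[p]\ge(1+\eta-o(1))N\log N.\tag{10}$$

In case 1 this follows from (3). In case 2 it follows because the distribution of case 1 satisfies the soft constraints. In case 3, polynomial approximation of $f$ shows that $N^{-1}\operatorname{Tr}f(A)\to\int f\,d\varrho[P]$ uniformly over the mates counted in (3). Restricting $Z$ to these mates, and using $S[p]=\log Z-\langle\operatorname{Tr}f(A)\rangle\log N$, gives (10).

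Graphs that are easy to cut cannot supply this much entropy. To specify a graph with $\operatorname{cut}_k(A)=j$, first give a partition into parts of at most $k$ nodes, with at most $j$ links between parts. There are at most $N^N$ choices. For each node, give the numbers of its higher-labelled neighbours inside and outside its part, in $e^{O(N)}$ ways in total. Then list these neighbours, with at most $k$ choices for each one inside and $N$ for each one outside. The number of such graphs is therefore at most

$$N^{N+j}\,k^{qN/2}\,e^{O(N)}.\tag{11}$$

Since $j$ takes $O(N)$ values, every distribution satisfies

$$S[p]\le\big(N+\langle\operatorname{cut}_k\rangle\big)\log N+\tfrac12qN\log k+O(N).$$

We combine this with (10). In case 1 we can also compare (11) directly with (3).

**Theorem 3.** *Let $P$ be a crystal with excess $\eta$, and let $k\to\infty$ with $k=N^{o(1)}$. Then $\operatorname{cut}_k(P_n)=o(N)$, whereas each of the null models 1–3 has*

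$$\langle\operatorname{cut}_k\rangle\ge(\eta-o(1))N.$$

*For hard constraints and any fixed $\epsilon>0$, the probability that $\operatorname{cut}_k(A)\le(\eta-\epsilon)N$ is at most $N^{-(\epsilon-o(1))N}$.*

### 4.3. A spurious ferromagnetic transition

Put Ising spins on $A$, with weight $\exp(\beta\sum_{i<j}A_{ij}\sigma_i\sigma_j+\theta\sum_i\sigma_i)$ and $\beta,\theta>0$. Let $\mathcal M(A)$ be the magnetisation per node, and represent the field by links to a ghost node.

We use the following standard consequence of the random-cluster representation and its comparison inequalities [15]. The mean of $\sigma_i$ lies between the probabilities that $i$ is connected to the ghost in two independent bond percolations. These retain a link of coupling $J$ with probability $\tanh J$ and $1-e^{-2J}$, respectively.

Consider first the upper percolation on a chain. Each gap between consecutive cells has no retained link with probability at least $e^{-2\beta qb}$, independently of the other gaps. Without the ghost, the mean cluster size is thus at most $2be^{2\beta qb}$. Each ghost link is retained with probability at most $2\theta$, so $\mathcal M(P_n)\le4\theta be^{2\beta qb}$.

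Now consider the lower percolation on any $q$-regular graph $A$. Let $u$ be the expected fraction of nodes in clusters of more than $k$ nodes, again without the ghost. Deleting all links that were not retained, and all links inside these large clusters, leaves components of at most $k$ nodes. Hence

$$\operatorname{cut}_k(A)\le\tfrac12qN(1-\tanh\beta+u),\qquad\mathcal M(A)\ge u\,[1-(1-\tanh\theta)^k].$$

Theorem 3 with $k=\lceil\log N\rceil$ now gives the following.

**Corollary 4.** *Let $P$ be a chain with excess $\eta$. At every finite $\beta$, $\mathcal M(P_n)\to0$ as $\theta\downarrow0$, uniformly in $n$. Each of the null models 1–3, in contrast, satisfies*

$$\liminf_{n\to\infty}\langle\mathcal M\rangle\ge\frac{2\eta}{q}-(1-\tanh\beta)\qquad\text{for every }\theta>0.$$

For the example of degree six, the null models are spontaneously magnetised whenever $\tanh\beta>91/93$.

### 4.4. Arbitrary polynomial Lagrange parameters

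One might hope to recover a chain by giving up exact moment matching and scaling the Lagrange parameter differently. Let $P$ be a chain with excess $\eta$, and let $1/\eta\le L\le\frac c2\log N$. Suppose only that, on $[-q,q]$, the function $\hat\varrho$ differs by at most $B$ from a polynomial of degree at most $L$.

A *segment* in $A$ is a subgraph that is a copy of $8L$ consecutive cells of $P$. By regularity, nodes outside its first and last cells have all their links in the segment. We shorten a segment by deleting cells $2L+1,\ldots,6L$ and joining cells $2L$ and $6L+1$ as consecutive cells of $P$. The result is simple and $q$-regular.

Count the closed paths of length $\ell\le L$ by their starting node. Such a path stays within distance $L/2$ of its start. A node in cells $L+1,\ldots,7L$ therefore has the same count as in $P$, and keeps it if it survives. All other nodes are too far from the alteration to be affected. Shortening thus lowers $\operatorname{Tr}A^\ell$ by exactly $4Lb\,\tau(P^\ell)$.

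Let $j$ be the least integer with

$$N':=4Lbj\ \ge\ \frac{6(1+B)N}{\eta\log N},$$

and let $\mathcal B$ be the set of graphs with at least $j$ node-disjoint segments. We may assume that $\mathcal B$ is nonempty, so that $N'\le N$ and $\log N'\sim\log N$. For each $A\in\mathcal B$, choose $j$ disjoint segments and shorten them, obtaining $A'$. Place any $L$-mate $H$ of $P_{4Lj}$ on the $N'$ freed labels. Four facts control this replacement:

- The graphs $A$ and $A'\cup H$ have equal traces up to order $L$. Hence $p(A)\le e^{2BN}p(A'\cup H)$.
- The graph $A$ is determined by $A'$ and the labels in cells $2L,\ldots,6L+1$ of the chosen segments. So each $A'$ arises from at most $N^{(1+1/(2L))N'}\le N^{(1+\eta/2)N'}$ graphs $A$.
- Since $L\le c\log N'$ for large $N$, equation (3) gives at least $N^{(1+\eta-o(1))N'}$ choices of $H$.
- A given graph can be split as $A'\cup H$ in at most $2^N$ ways.

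Summing over $A'$ and $H$ gives $p(\mathcal B)\le e^{2BN}2^NN^{-\eta N'/3}\le e^{-N}$ for large $N$.

**Theorem 5.** *Let $P$ be a chain with excess $\eta$ and constant $c$, let $N$ be large enough in terms of these, and let $1/\eta\le L\le\frac c2\log N$. Suppose that $\hat\varrho$ is within $B$, on $[-q,q]$, of a polynomial of degree at most $L$ with arbitrary coefficients. Then, with probability at least $1-e^{-N}$ in the ensemble (1), every family of disjoint segments of $8L$ cells covers a fraction less than*

$$\frac{12(1+B)}{\eta\log N}$$

*of the nodes.*

By Theorem 2, this applies to a connected chain in every degree $q\ge3$.

## 5. Discussion

Shattering is not the only obstacle to using spectrally constrained ensembles as null models. The spectrum of a connected crystal can also be realised by a mixture with a locally tree-like part, and the entropy of that part is enough to displace the crystal. In one dimension the null model then acquires a phase transition that the original graph lacks. Theorem 5 shows that, for these chains, the remedy suggested in [2] cannot work for polynomial Lagrange parameters of degree up to $\frac c2\log N$, whatever their scaling.

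The results have limits. At finite $N$ we match $c\log N$ moments, rather than every eigenvalue. We bound the entropy of the null models from below, but do not identify their dominant graphs. The undecorated identity (8) is established only for $q=6,10,14,\ldots$, and the excess proved for the connected crystals is very small.

Two questions seem natural. The first is to find the best $\delta$ in Theorem 1, and in particular whether it can be positive for $q=3$. The second is whether an ordinary lattice such as $\mathbb Z^3$ has positive excess. If it does, Theorem 3 shows that its spectral null models are not three-dimensional.

## Appendix A. Changing the degree

The operation $\Gamma$ has three steps.

1. Replace $M$ by $M'=M\otimes I_2+221\,I\otimes X$, which has degree 257.
2. Replace each node by the block described below, which gives a simple cubic graph.
3. Take the Cartesian product with the complete graph on $q-2$ nodes.

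Steps 1 and 3 transform traces in the required way, by the binomial theorem. Step 2 extends the familiar replacement of cubic nodes by triangles, used for instance in [16].

The multiplicative group of $\mathbb Z_{257}$ is cyclic of order $2^8$. Let $G_j$ be its subgroup of index $2^j$, for $0\le j\le8$. The nodes of the block are the pairs $(i,aG_j)$, with $i\in\mathbb Z_{257}$ and $aG_j$ a coset. Join $(i,aG_j)$ to $(i,aG_{j+1})$, which gives a binary tree for each $i$. Join each leaf $(i,\{a\})$ to the two leaves $(i\pm a,\{a\})$.

The block is connected and has $257\cdot511$ nodes, so $\gamma=2\cdot257\cdot511\,(q-2)$. Its 257 roots, which we call ports, have degree two and are pairwise non-adjacent. All other nodes have degree three. Attaching the link ends at each node of $M'$ to distinct ports therefore gives a simple cubic graph. For periodic $M'$ we make this assignment periodically.

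Write the cubic graph as $D+\Omega$, where $D$ contains the links of the blocks and $\Omega$ is the perfect matching of the ports. Let $E$ be the incidence matrix between nodes of $M'$ and ports. On the space of ports,

$$\Omega^2=I,\qquad\operatorname{Tr}\Omega=0,\qquad EE^{\mathsf T}=257\,I,\qquad E\Omega E^{\mathsf T}=M'.$$

The maps $(i,aG_j)\mapsto(ui+v,uaG_j)$ with $u\ne0$ are automorphisms of the block. They act transitively on ordered pairs of distinct ports. The restriction of $D^j$ to the ports is therefore $\alpha_jI+\alpha'_jE^{\mathsf T}E$, with constants that depend only on $j$.

Now expand $\operatorname{Tr}(D+\Omega)^\ell$. The term without $\Omega$ is a fixed multiple of $\operatorname{Tr}M'^0$. Every other term is a fixed combination of traces of words in $\Omega$ and $E^{\mathsf T}E$, with at most $\ell$ factors $\Omega$. A word without $E$ has trace $0$ or $257\operatorname{Tr}M'^0$. By cyclicity, the trace of any other word is that of a product of factors $E\Omega^jE^{\mathsf T}$, each equal to $257I$ or $M'$. This proves the trace property of $\Gamma$, for every assignment of the ports.

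## Appendix B. The largest possible tree fraction

We prove the upper bound in Theorem 1 by counting the zeros of an algebraic function.

Consider a $q$-regular chain with $b$ nodes per cell and spectral density $\varrho$. Let $M(t)$ be its $b\times b$ Bloch matrix, obtained by replacing the shift of cells by a variable $t$. For $|t|=1$ it is Hermitian with norm at most $q$, and $\varrho$ is the average of its eigenvalue distribution over the unit circle. Factorise

$$t^b\det(z-M(t))=g(z)\prod_j\big(t-t_j(z)\big),$$

where $g$ is a nonzero polynomial. For real $z>q$ with $g(z)\neq0$, Jensen's formula gives

$$F(z):=\exp\Big[b\int\log(z-\mu)\,d\varrho(\mu)\Big]=|g(z)|\prod_j\max(1,|t_j(z)|).$$

No root lies on the unit circle, and the non-real roots come in conjugate pairs. On a suitable real interval we therefore have $F=\pm g\prod_{j\in\mathcal J}t_j$, for a fixed index set $\mathcal J$. So $F$ extends meromorphically to any compact connected Riemann surface that carries $z$ and all the $t_j$. Let $\nu$ be the degree of $z$ on this surface.

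Applying Jensen's formula at complex $z$ shows that, on every sheet,

$$|F|\le|g|\prod_j\max(1,|t_j|)\le\max_{|t|=1}|\det(z-M(t))|\le(|z|+q)^b.$$

The bound extends to the zeros of $g$ by continuity. Thus $F$ has no poles where $z$ is finite, and at most $b\nu$ poles in total. It consequently has at most $b\nu$ zeros, counted with multiplicity.

For the Kesten–McKay law, write $z=x+(q-1)/x$ with $x>q-1$. The expansion $\log(z-\mu)=\log x-\sum_{\ell\ge1}\Phi_\ell(\mu)/(\ell x^\ell)$, combined with (4), gives

$$\int\log(z-\mu)\,d\varrho_0(\mu)=(q-1)\log x-\frac{q-2}{2}\log(x^2-1).$$

Now suppose that (8) holds. Choose one surface that carries $x$ and the roots for both chains. On a real interval, and hence on the whole surface,

$$\frac{1}{b_P}\frac{dF_P}{F_P}-\frac{1-\delta}{b_Q}\frac{dF_Q}{F_Q}=\delta\Big[(q-1)\frac{dx}{x}-\frac{q-2}{2}\,\frac{d(x^2-1)}{x^2-1}\Big].$$

Sum the residues over the points where $x^2=1$. The function $x$ has degree $\nu/2$, so $x^2-1$ has $\nu$ zeros, and the right side contributes $-\delta(q-2)\nu/2$. At these points $z=\pm q$ is finite. The residues from $F_P$ are therefore nonnegative, while $F_Q$ has at most $b_Q\nu$ zeros. The left side thus contributes at least $-(1-\delta)\nu$. We conclude that $\delta(q-2)/2\le1-\delta$, that is, $\delta\le2/q$. ∎
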